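# Overfitting Powers Neon: A Sharp Sample-Size Law for Negative Extrapolation from Self-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Neon fine-tunes a generative model on its own samples and then moves the weights in the opposite direction. A small such step helps when the real and synthetic gradients are anti-aligned. The original guarantee of anti-alignment depends on an angle between the model error and the sampler bias, and mode seeking is now known not to control that angle. We remove the angle hypothesis by using the fact that the base model was trained. For a smooth loss, sampler and preconditioner, and under a Hessian stability condition, a model fitted to $n$ real samples is anti-aligned with probability $\Phi(\nu/(\sigma\sqrt n))$, up to an explicit error. Here $\nu$ and $\sigma$ are population quantities. For well-specified constant-Jacobian flows of any depth, we prove a bound with no stability, convexity or small-error condition. With $d_0$ read-out degrees of freedom and data dimension $D$, all mode-seeking samplers are anti-aligned simultaneously with probability at least $1-e^{-d_0^2/(4nD)}$. The range $n\ll d_0^2/D$ is sharp. We also obtain the exact limiting probability for linear diffusion and flow matching models under every finite-step DDIM schedule, and for discrete models under temperature sampling.

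## 1 Introduction

Real training data are scarce, and a model's own samples are cheap. Training on those samples tends to degrade the model (Alemohammad et al., 2024). Alemohammad, Wang and Baraniuk (2025) found that the degradation can be reversed to advantage. Their method, Neon, fine-tunes a base model $\theta_r$ on synthetic data to obtain $\theta_s$, and returns
$$\theta_{\rm Neon}=\theta_r-w(\theta_s-\theta_r),\qquad w>0 .$$

Their main theorem concerns the preconditioned inner product $s$ of the real and synthetic gradients. It gives a sufficient condition for $s<0$: the model error should be small and should make an obtuse angle with the sampler bias. They then argue that mode-seeking samplers supply this angle. Goyal and Yadav (2026) refuted that step with an over-dispersed model arbitrarily close to the target. No guarantee can therefore hold for all base models. We ask whether one holds for ***the base models that training produces***.

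**The sample-size law.** Training error enters $s$ in two ways. One contribution is centered noise of size $\sigma/\sqrt n$. The other is a drift $-\nu/n$, which arises because the model and its sampler were fitted to the same data. In the families we study, $\nu$ grows like the number of parameters. The drift dominates until $n$ reaches $\nu^2/\sigma^2$, and beyond that point the sign of $s$ becomes a fair coin flip.

**Contributions.**

- **[C1]** We replace the sufficient angle condition by a two-sided, non-asymptotic formula for $\Pr(s<0)$ (Theorem 1).
- **[C2]** For deep constant-Jacobian flows and Gaussian autoregressive models, we prove anti-alignment for all mode-seeking samplers at once, with an exponential failure bound and an exact formula for the gain (Theorems 4 and 5).
- **[C3]** For linear diffusion and flow matching models, we handle every finite-step schedule. We need neither small steps nor the curvature–density assumption of the original analysis (Theorem 6).
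- **[C4]** We prove the law for discrete models (Theorem 7), and show that two asymptotically equal preconditioners can give opposite signs (Theorem 6).

## 2 Background

**Notation and definitions.** The real samples $X_1,\dots,X_n$ are i.i.d. from $p_{\rm data}$. We write $\mathbb E$ for expectation under $p_{\rm data}$ and $\mathbb E_n$ for the sample average. The parameter lies in an open convex set of dimension $d$. For a loss $\ell_\theta$, put
$$\phi_\theta=\nabla_\theta\ell_\theta,\qquad \mathcal R(\theta)=\mathbb E\ell_\theta,\qquad \widehat{\mathcal R}(\theta)=\mathbb E_n\ell_\theta .$$
Let $\theta^*$ minimize $\mathcal R$, and set $H=\nabla^2\mathcal R(\theta^*)$ and $\varepsilon=\theta_r-\theta^*$. The Fisher information is $\mathcal I(\theta)$, and $\Phi$ is the standard normal distribution function.

**Anti-alignment.** Running the sampler at $\theta$ gives a law $q_\theta$. Let $\mathcal R_{\rm syn}(\theta)=\mathbb E_{q_{\theta_r}}\ell_\theta$. For a preconditioner $P\succ0$, define
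$$r_d=\nabla\mathcal R(\theta_r),\qquad r_s=\nabla\mathcal R_{\rm syn}(\theta_r),\qquad s=\langle r_d,Pr_s\rangle .$$
After one fine-tuning step, Neon moves along $Pr_s$. A small move lowers $\mathcal R$ if $s<0$ and raises it if $s>0$.

A sampler is **mode-seeking** if $q_\theta\propto f(\log p_\theta)\,p_\theta$, where $f\ge0$ is nondecreasing and the weight is not a.e. constant. Low temperature and truncation to a high-density set are examples.

**The angle criterion.** Let $b=\mathbb E_{q_{\theta_r}}\phi_{\theta^*}$, $e=H^{1/2}\varepsilon$ and $\tilde b=H^{-1/2}b$, and let $\varphi$ be the angle between $e$ and $\tilde b$. Suppose that $K=H^{1/2}PH^{1/2}$ has spectrum in $[m,M]$. Theorem 1 of Alemohammad et al. (2025) asserts $s<0$ when $\cos\varphi<0$ and $\|e\|$ is small relative to $\|\tilde b\|\,|\cos\varphi|$.

The leading term of $s$ is $e^\top K\tilde b$, and
$$\max_{mI\preceq K\preceq MI}e^\top K\tilde b=\tfrac12\|e\|\,\|\tilde b\|\,\big[(M+m)\cos\varphi+M-m\big].$$
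To see this, write $K=\frac{M+m}2I+\frac{M-m}2O$ with $\|O\|\le1$, and take $O$ to reflect the direction of $\tilde b$ onto that of $e$. A worst-case criterion thus needs the stronger condition $\cos\varphi<-(M-m)/(M+m)$. Our results assume nothing about $\varphi$.

**Related work.** The closest follow-up is Goyal and Yadav (2026), whose Appendix A.3 contains the counterexample mentioned above. We have seen only that part of their paper, so we claim no priority for sign criteria at a fixed base model. Our subject is the probability of the sign over training.

Dang et al. (2026) and Roy et al. (2026) prove sign rules for self-distillation in ridge regression and linear rectified flow. Their rules involve the derivative of the teacher's risk along the ridge path. Tulinski et al. (2026) study temperature tuning in a solvable energy-based model.

Several ideas below come from earlier work:

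- The drift $\nu$ is an optimism term of the kind found in information criteria (Akaike, 1974; Takeuchi, 1976; Konishi and Kitagawa, 1996). Its victory over noise in high dimension parallels Stein shrinkage (James and Stein, 1961).
- The curvature in Proposition 3 is the mixture curvature familiar from Komaki (1996).
- Dibak et al. (2022) use the equivalence of temperature and latent scale in constant-Jacobian flows. Draxler et al. (2024) analyze these flows by rearranging level sets.
- Eigenvalue recursions for diffusion samplers on Gaussian data appear in Hurault et al. (2025) and Sun et al. (2026).

## 3 Anti-Alignment of Trained Models

### 3.1 Why Neon works after training

**Intuition from a toy study.** Fit a centered Gaussian to $n\ge D$ samples from $\mathcal N(0,I_D)$. The fitted covariance is $S=\mathbb E_nXX^\top$. With a mode-seeking sampler and the natural gradient, $s$ is a positive multiple of
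$$D-\operatorname{tr}S^{-1}=\operatorname{tr}(S-I)-\operatorname{tr}\big[(S-I)^2S^{-1}\big].$$
The first term is centered and has size $\sqrt{D/n}$. The subtracted term is nonnegative, and is about $D^2/n$ when $n\gg D$. It is of second order in the error, yet it decides the sign for all $n\ll D^3$.

**Set-up.** Let the preconditioner be a deterministic function $P(\theta)$. Define
$$v(\theta)=P(\theta)\,\mathbb E_{q_\theta}\phi_\theta,\qquad h_\theta(x)=\langle\phi_\theta(x),v(\theta)\rangle ,$$
so that $s=\mathbb Eh_{\theta_r}$. Multiplying $v$ by a positive function of $\theta$ does not change the sign of $s$, and we allow any such normalization. Put
$$\xi=H^{-1/2}\phi_{\theta^*}(X),\qquad \zeta=-H^{-1/2}\big(\nabla h_{\theta^*}(X)-\mathbb E\nabla h_{\theta^*}\big).$$
The **drift** and the **noise level** are given by
$$\nu=\mathbb E\langle\xi,\zeta\rangle,\qquad \sigma^2=\operatorname{Var}h_{\theta^*}(X).$$
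We use three assumptions.

- **(A1) Smoothness.** $H\succ0$. Both $\ell_\theta$ and $h_\theta$ are $C^2$ in $\theta$, and these derivatives commute with $\mathbb E$.
- **(A2) Moments.** For some $L\ge1$, both $\xi$ and $\zeta$ have covariance at most $LI$, and $\mathbb E\|\xi\|^4,\ \mathbb E\|\zeta\|^4\le L^2d^2$. Also $\sigma>0$ and $\rho:=\mathbb E|h_{\theta^*}|^3/\sigma^3<\infty$.
- **(A3) Training and Hessian stability.** For some $\omega\le1/2$, the following holds with probability at least $1-\delta$. We have $\nabla\widehat{\mathcal R}(\theta_r)=0$, and for all $\theta$ on the segment $[\theta^*,\theta_r]$,
$$-\omega H\preceq\nabla^2\widehat{\mathcal R}(\theta)-H\preceq\omega H,\qquad -\omega H\preceq(\mathbb E_n-\mathbb E)\nabla^2h_\theta\preceq\omega H .$$

The loss may be nonconvex and the model misspecified. Lemma B.2 derives (A3) from standard tail conditions when $n\gg d\log n$. In Section 4.2 it holds as soon as $n\gg\sqrt d$, so it does not force $\varepsilon^\top H\varepsilon$ to be small.

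**Theorem 1 (Sample-size law for anti-alignment).** *Under (A1)–(A3),*
$$\boxed{\ \left|\Pr(s<0)-\Phi\!\Big(\frac{\nu}{\sigma\sqrt n}\Big)\right|\ \le\ \delta+\frac{\rho}{\sqrt n}+8\sqrt{\frac{L\,(\omega d+\sqrt d+d/\sqrt n)}{|\nu|+\sigma\sqrt n}}\ }$$

Appendix B.2 contains the proof. The next statement follows by inspecting the right side.

**Corollary 2 (Sharp threshold).** *Consider a sequence of problems with $L=O(1)$ and $\omega,\ \delta,\ \rho/\sqrt n\to0$.*

1. *If the problem is fixed and only $n$ grows, then $\Pr(s<0)\to1/2$.*
2. *If $d\to\infty$ and $\liminf|\nu|/d>0$, then $\Pr(s<0)=\Phi(\nu/(\sigma\sqrt n))+o(1)$. In particular, when $\nu>0$,*
$$\Pr(s<0)\to1\iff n=o(\nu^2/\sigma^2).$$

**What mode seeking contributes.** Monotonicity of the sampler controls a term of the drift.

**Proposition 3 (Drift of a reweighted sampler).** *Let $\ell_\theta=-\log p_\theta$, $p_{\rm data}=p_{\theta^*}$ and $P=\mathcal I(\theta)^{-1}$. Let $q_\theta\propto f_\theta p_\theta$, where $f_\theta=f(\log p_\theta)$ and $f$ is differentiable. Normalize $v$ by multiplying it by $\mathbb E_{p_\theta}f_\theta$. Write $u=\nabla\log p_\theta$, and let $f_\theta^\perp$ be the residual of $f_\theta$ after projection in $L^2(p_\theta)$ onto the constants and the coordinates of $u$. If derivatives may be taken under the integral, then at $\theta^*$*
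$$\nu=\mathbb E\big[f'(\log p)\,u^\top\mathcal I^{-1}u\big]+\mathbb E\Big[f^\perp\,\frac{\operatorname{tr}(\mathcal I^{-1}\nabla^2p)}{p}\Big].$$

The first term is nonnegative for every nondecreasing $f$. The second is a curvature term. It vanishes when $p_\theta$ is affine in $\theta$, as for probability tables and mixtures with fixed components. Appendix B.3 contains the proof.

**When Neon fails.** Theorem 1 identifies two causes. If $n\gg\nu^2/\sigma^2$, the sign is a coin flip, however mode-seeking the sampler is. If $\nu<0$, anti-alignment is unlikely below the threshold. Theorem 6(c) gives an example of the second cause.

## 4 Model Families

### 4.1 Deep flows and autoregressive models

Let $\theta=(a,\vartheta)$ with $a\in\mathbb R$, and let $T_\vartheta$ be any family of volume-preserving bijections of $\mathbb R^D$. The model declares $z_\theta(x)=e^aT_\vartheta(x)$ to be standard Gaussian, so
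$$\ell_\theta(x)=\tfrac12\|z_\theta(x)\|^2-Da+\tfrac D2\log2\pi .$$
This covers NICE networks of any depth (Dinh et al., 2015). It also covers **Gaussian autoregressive models**, for which $T_\vartheta(x)_j=x_j-\mu_{j,\vartheta}(x_{<j})$ with arbitrary networks $\mu_{j,\vartheta}$. For these we also admit **tokenwise** samplers, which replace every conditional by a mode-seeking reweighting of itself. Per-token temperature and top-$p$ truncation are examples.

Call $P\succ0$ **admissible** if it is block diagonal with respect to $(a,\vartheta)$. Every positive diagonal preconditioner is admissible, even one that depends on the data. We assume that $\mathcal R$ and $\mathcal R_{\rm syn}$ are finite and differentiable. We do not assume (A1)–(A3). Let
$$\Gamma=\mathcal R(\theta_r)-\widehat{\mathcal R}(\theta_r)$$
be the generalization gap.

**Theorem 4 (Anti-alignment is overfitting).** *Let $p_{\rm data}$ be arbitrary and suppose $\partial_a\widehat{\mathcal R}(\theta_r)=0$. For every mode-seeking or tokenwise sampler $q$, the number $c=\mathbb E_q\|z_{\theta_r}\|^2/D$ lies in $(0,1)$. For every admissible $P$,*
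$$\boxed{\,s=-2P_{aa}D(1-c)\,\Gamma\,}$$
*Suppose further that $\Gamma>0$, and that $\theta_s$ results from any positive number of steps $\theta\leftarrow\theta-\alpha P\nabla\mathcal R_{\rm syn}(\theta)$ with $0<\alpha P_{aa}D\le1/2$. Then the best $w>0$ lowers $\mathcal R$ by exactly*
$$\Gamma-\tfrac D2\log(1+2\Gamma/D)>0 .$$

We next show that training makes $\Gamma$ positive. Suppose that the last layer has linear read-outs. That is, $\vartheta=(W,\vartheta')$ and
$$T_\vartheta(x)_j=y_j+W_j\,g_{j,\vartheta'}(y_{<j}),\qquad y=U_{\vartheta'}(x).$$
Here $y$ is split into blocks $y_j\in\mathbb R^{D_j}$, the matrices $W_j$ are unconstrained, and $U_{\vartheta'}$ is any volume-preserving network. Two blocks give an additive coupling layer, and $U=\mathrm{id}$ gives an autoregressive model.

Suppose that at $\theta^*$ the $n$ training values of the feature vector $g_j$ almost surely span at least $r_j$ dimensions. The number of **read-out degrees of freedom** is $d_0=\sum_jr_jD_j$.

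**Theorem 5 (All mode-seeking samplers, at every sample size).** *Let $p_{\rm data}=p_{\theta^*}$ and let $\theta_r$ be a maximum likelihood estimate. More generally, it suffices that $\partial_a\widehat{\mathcal R}(\theta_r)=0$ and that $\theta_r$ has training loss no larger than the best refit of $W$ in $\theta^*$. Then*
$$\boxed{\ \Pr\big(s<0\text{ for all samplers and all }P\text{ in Theorem 4}\big)\ \ge\ 1-\exp\!\Big(-\frac{d_0^2}{4nD}\Big)\ }$$
*Quantitatively, for $0\le u<1$,*
$$\Pr\Big(\Gamma\le\frac{u\,d_0}{2n}\Big)\le\exp\!\Big(-\frac{(1-u)^2d_0^2}{4nD}\Big).$$

Appendix B.4 proves both theorems. The network may be nonconvex, non-identifiable and far from $\theta^*$.

**Sharpness.** Take $D_j=1$, $g_j=y_{<j}$ and $U$ diagonal. This gives all centered Gaussians, with $d_0=D(D-1)/2$ when $n\ge D$. By Theorem 6(b) below, $\Pr(\Gamma>0)\to1$ only if $n=o(D^3)$. The range $n=o(d_0^2/D)$ in Theorem 5 therefore cannot be enlarged.

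**The exact constant.** The proof of Theorem 4 shows that we may normalize $v=(-\frac12,0)$. Then $h_\theta+\ell_\theta$ does not depend on $x$, so $\zeta=\xi$ and
$$\nu=\operatorname{tr}\big(H^{-1}\operatorname{Cov}\phi_{\theta^*}\big),\qquad \sigma^2=\operatorname{Var}\ell_{\theta^*}.$$
In a regular well-specified model these equal $d$ and $D/2$. Under the hypotheses of Corollary 2(2), it follows that
$$\Pr(s<0)=\Phi\big(d\sqrt{2/(nD)}\big)+o(1).$$
This limit does not depend on the sampler, and it depends on the architecture only through $d$ and $D$.

### 4.2 Diffusion and flow matching models

Consider the linear score $-(\theta+tI)^{-1}y$ at noise variance $t$, where $\theta\succ0$ is a $D\times D$ matrix. Up to an additive constant, its likelihood-weighted score matching loss is
$$\ell_\theta(x)=\tfrac12\big(x^\top\theta^{-1}x+\log\det\theta\big)$$
(Appendix B.5). The trained model is $\theta_r=S=\mathbb E_nXX^\top$.

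If the synthetic data have second moment $Q$, the natural gradient is $v=\theta_r-Q$. Fine-tuning to convergence gives $\theta_s=Q$, and hence the same Neon direction.

A **schedule** consists of signal and noise levels $(\alpha_j,\beta_j)_{j=0}^N$, with $N\ge2$, running from $(0,1)$ to $(1,0)$. The intermediate levels are positive and $\alpha_j/\beta_j$ is strictly increasing. The DDIM sampler (Song et al., 2021) draws $x_0\sim\mathcal N(0,I)$ and iterates
$$x_{j+1}=(\alpha_{j+1}\alpha_j\theta+\beta_{j+1}\beta_jI)(\alpha_j^2\theta+\beta_j^2I)^{-1}x_j .$$
When $\alpha_j+\beta_j=1$, this is the Euler sampler for flow matching. The output covariance is $\theta\,c(\theta)$ for a scalar function $c$. Put $\psi(\lambda)=(1-c(\lambda))/\lambda$. Let $\psi[\lambda,\lambda']$ be its divided difference, with $\psi[\lambda,\lambda]=\psi'(\lambda)$.

**Theorem 6 (Linear diffusion and flow matching).** *Let $p_{\rm data}=\mathcal N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i\in[1/B,B]$ for a fixed $B$. Let $D\to\infty$, with any $n\ge D$.*

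*(a) For every fixed schedule and the natural gradient, $\Pr(s<0)=\Phi(\nu/(\sigma\sqrt n))+o(1)$, where*
$$\nu=-\tfrac12\sum_{i,j}(1+\mathbf 1_{i=j})\lambda_i\lambda_j\,\psi[\lambda_i,\lambda_j],\qquad \sigma^2=\tfrac12\sum_i\lambda_i^2\psi(\lambda_i)^2. \tag{1}$$
*Moreover $\nu>0$, $\nu\asymp D^2$ and $\sigma^2\asymp D$. Hence $\Pr(s<0)\to1$ if and only if $n=o(D^3)$.*

*(b) For every mode-seeking sampler and the natural gradient,*
$$\Pr(s<0)=\Pr(\Gamma>0)=\Phi\big(\sqrt{D^3/(2n)}\big)+o(1).$$

*(c) Let $\Sigma=I$, parametrize the model by its precision matrix, and use the fixed preconditioner $P=H^{-1}$. For every mode-seeking sampler,*
$$\Pr(s<0)=\Phi\big(-\sqrt{D^3/(2n)}\big)+o(1).$$

Appendix B.5 contains the proof.

**The preconditioner matters.** Take $\Sigma=I$ and $D^2\ll n\ll D^3$. In precision coordinates, parts (b) and (c) have the same vanishing error, the same sampler bias and the same angle. Part (c) has $m=M=1$. In part (b), $K$ is the map $U\mapsto S^{-1}US^{-1}$, so $m,M\to1$. Yet $\Pr(s<0)$ tends to $1$ in (b) and to $0$ in (c). Theorems 4 and 5 therefore need some structural condition on $P$, and good conditioning cannot replace it.

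### 4.3 Discrete models

Let $p_\theta(i)=\theta_i$ range over the positive distributions on $k$ outcomes. Use log loss and the natural gradient. Fix a positive $C^2$ function $g$ on $(0,\infty)$ with $g'>0$, and let $q_\theta(i)\propto g(k\theta_i)\theta_i$. Temperature $\tau<1$ corresponds to $g(t)=t^{1/\tau-1}$.

**Theorem 7 (Discrete models).** *Let $p_{\rm data}=p$ be non-uniform, with $kp_i\in[1/B,B]$ for a fixed $B$. Let $\theta_r$ be the empirical distribution. If $k\to\infty$ and $n/(k\log k)\to\infty$, then $\Pr(s<0)=\Phi(\nu/(\sigma\sqrt n))+o(1)$, where*
$$\nu=\sum_i(1-p_i)\,kp_i\,g'(kp_i)\asymp k,\qquad \sigma^2=\operatorname{Var}g(kp_X)=O(1).$$
*In particular, $\Pr(s<0)\to1$ whenever $k\log k\ll n\ll k^2$.*

Appendix B.6 contains the proof.

## 5 Conclusions

Mode seeking does not fix the sign of $s$ at an arbitrary base model. At a trained model in the families above, it does so with high probability up to a sharp sample size. In these families the reversed step corrects overfitting, and its sign becomes unpredictable once real data are plentiful.

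The results have limits. Like the original theorem, they concern the population synthetic gradient and the risk $\mathcal R$, so they say nothing directly about FID. They assume unregularized training. Theorem 5 allows deep networks but requires a well-specified constant-Jacobian model, and Theorem 6 covers linear scores only. Determining the sign of $\nu$ for nonlinear diffusion networks remains open.

## Appendix A. State of the Art Comparison

| Result | Base model | Conclusion |
|---|---|---|
| Alemohammad et al. (2025), Theorem 1 | Small error, obtuse angle assumed | Sufficient condition for $s<0$ (see Section 2) |
| Goyal and Yadav (2026), Appendix A.3 | A chosen over-dispersed model | Mode seeking does not imply $s<0$ |
| Dang et al. (2026), Roy et al. (2026) | Linear ridge teacher | Sign of optimal mixing, given the risk derivative |
| Theorem 1 | Trained, general loss, (A1)–(A3) | Two-sided formula for $\Pr(s<0)$ |
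| Theorems 4 and 5 | Trained deep constant-Jacobian flow | All mode-seeking samplers, sharp range of $n$, exact gain |
| Theorems 6 and 7 | Trained linear diffusion or discrete model | Exact limiting probability |

## Appendix B. Proofs and Detailed Explanations

### B.1 Standard tools

We use four known facts.

- **Berry–Esseen.** If $Z$ is the standardized sum of $n$ i.i.d. variables with standardized third absolute moment $\rho$, then $\sup_t|\Pr(Z<t)-\Phi(t)|\le\rho/\sqrt n$.
- **Bernstein** (Vershynin, 2018). The mean $\bar Y$ of $n$ i.i.d. centered variables of sub-exponential norm at most $L$ satisfies $\Pr(|\bar Y|\ge t)\le2e^{-c_0n\min(t^2/L^2,\,t/L)}$, for an absolute constant $c_0>0$.
- **Gaussian matrices** (Davidson and Szarek, 2001). For $n\ge D$, all singular values of an $n\times D$ standard Gaussian matrix lie within $\sqrt D+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
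- **Chernoff.** If $Y\sim\mathrm{Bin}(n,p)$ and $0<t\le1$, then $\Pr(|Y-np|\ge tnp)\le2e^{-npt^2/3}$.

Bars denote sample means.

**Lemma B.1.** *Under (A2), $n\langle\bar\xi,\bar\zeta\rangle$ has mean $\nu$ and variance at most $L^2(2d+d^2/n)$.*

*Proof.* Both vectors are centered. Write
$$n\langle\bar\xi,\bar\zeta\rangle-\nu=\frac1n\sum_i\big(\langle\xi_i,\zeta_i\rangle-\nu\big)+\frac1n\sum_{i<j}\big(\langle\xi_i,\zeta_j\rangle+\langle\xi_j,\zeta_i\rangle\big).$$
The summands are centered and pairwise uncorrelated. Each diagonal summand has variance at most $\mathbb E\|\xi\|^2\|\zeta\|^2\le L^2d^2$. Each off-diagonal summand has variance at most $4\operatorname{tr}(\operatorname{Cov}\xi\operatorname{Cov}\zeta)\le4L^2d$. Summing gives the claim. ∎

### B.2 The sample-size law

*Proof of Theorem 1.* After a linear change of coordinates, $H=I$. Steps 1 and 2 take place on the event in (A3).

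**Step 1: the training error.** Stationarity gives $0=\bar\xi+\bar H\varepsilon$, where $\bar H=\int_0^1\nabla^2\widehat{\mathcal R}(\theta^*+t\varepsilon)\,dt$. Since $\|\bar H-I\|\le\omega\le1/2$,
$$\|\varepsilon\|\le2\|\bar\xi\|,\qquad \|\varepsilon+\bar\xi\|\le2\omega\|\bar\xi\| .$$

**Step 2: alignment as a generalization gap.** Stationarity also gives $\mathbb E_nh_{\theta_r}=\langle\nabla\widehat{\mathcal R}(\theta_r),v(\theta_r)\rangle=0$. Hence
$$s=G(\theta_r),\qquad G(\theta):=(\mathbb E-\mathbb E_n)h_\theta .$$
We have $\mathbb Eh_{\theta^*}=0$ because $\nabla\mathcal R(\theta^*)=0$. So $G(\theta^*)=\sigma Z/\sqrt n$, where $Z$ is the standardized sum of the variables $-h_{\theta^*}(X_i)$. Also $\nabla G(\theta^*)=\bar\zeta$, and $\|\nabla^2G\|\le\omega$ on the segment. Taylor's theorem and Step 1 give
$$|ns-\sigma\sqrt n\,Z+\nu|\le Y:=\big|n\langle\bar\xi,\bar\zeta\rangle-\nu\big|+2\omega n\big(\|\bar\xi\|\|\bar\zeta\|+\|\bar\xi\|^2\big).$$

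**Step 3: the remainder.** Put $A=|\nu|+\sigma\sqrt n$ and $\Xi=L(\omega d+\sqrt d+d/\sqrt n)/A$. The expectations of $n\|\bar\xi\|^2$ and $n\|\bar\zeta\|^2$ are at most $Ld$. By Lemma B.1, the expectation of $Y$ is at most
$$L\sqrt{2d+d^2/n}+4\omega Ld\le4\Xi A .$$
Let $u=2\sqrt\Xi$. If $u>1/4$, then $8\sqrt\Xi>1$ and the theorem is trivial. So assume $u\le1/4$. Markov's inequality gives $\Pr(Y>uA)\le u$.

**Step 4: Gaussian comparison.** Let $z=\nu/(\sigma\sqrt n)$. Outside an event of probability at most $\delta+u$,
$$Z<z-u(1+|z|)\ \Longrightarrow\ s<0\ \Longrightarrow\ Z<z+u(1+|z|).$$
We claim that $|\Phi(z\pm u(1+|z|))-\Phi(z)|\le u$. If $|z|\le1$, the interval has length at most $2u$ and $\Phi'\le0.4$. If $|z|>1$, its length is at most $2u|z|\le|z|/2$. The difference is then at most
$$2u|z|\,\Phi'(z/2)\le4u\,\Phi'(1)<u .$$
Berry–Esseen now gives $|\Pr(s<0)-\Phi(z)|\le\delta+\rho/\sqrt n+2u$, which implies the theorem. ∎

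The next lemma uses the covering argument of Mei et al. (2018).

**Lemma B.2 (Sufficient conditions for (A3)).** *Assume (A1) and (A2), in coordinates where $H=I$. Suppose that the following hold on the unit ball around $\theta^*$, for $g\in\{\ell,h\}$.*

1. *$\nabla^2\mathcal R$ is $L$-Lipschitz.*
2. *For every unit vector $u$, the variable $u^\top(\nabla^2g_\theta(X)-\mathbb E\nabla^2g_\theta)u$ has sub-exponential norm at most $L$.*
3. *$\nabla^2g_\theta(x)$ is $J(x)$-Lipschitz in $\theta$, with $\mathbb EJ\le n^L$.*

*Let $\theta_r$ minimize $\widehat{\mathcal R}$ on the ball of radius $1/(4L)$ around $\theta^*$. If $L=O(1)$, $n\to\infty$ and $d\log n/n\to0$, then (A3) holds with $\omega,\delta\to0$.*

*Proof.* Take an $n^{-L-1}$-net of the unit ball and a $1/4$-net of the unit sphere. Their product has $e^{O(d\log n)}$ points. Bernstein's inequality and a union bound give $\|(\mathbb E_n-\mathbb E)\nabla^2g_\theta\|=O_P(\sqrt{d\log n/n})$, uniformly over the first net. Condition 3 extends this to the ball at a cost of $O_P(1/n)$.

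By condition 1, $\nabla^2\widehat{\mathcal R}\succeq I/2$ on the smaller ball with probability tending to one. Then $\widehat{\mathcal R}(\theta_r)\le\widehat{\mathcal R}(\theta^*)$ forces $\|\varepsilon\|\le4\|\bar\xi\|=o_P(1)$. So $\theta_r$ is interior, and hence stationary. Condition 1 also gives $\|\nabla^2\mathcal R-I\|\le L\|\varepsilon\|=o_P(1)$ on the segment. ∎

### B.3 The drift of a reweighted sampler

*Proof of Proposition 3.* With the stated normalization, $h_\theta=u^\top\mathcal I^{-1}\mathbb E_{p_\theta}[f_\theta u]$. This is the projection of $f_\theta$ onto the coordinates of $u$. Hence $f_\theta^\perp=f_\theta-\mathbb E_{p_\theta}f_\theta-h_\theta$, and
$$\int f_\theta^\perp\,\nabla p_\theta=0\quad\text{for all }\theta .$$
Differentiate at $\theta^*$, multiply by $\mathcal I^{-1}$ and take the trace. Since $\nabla f_\theta=f'(\log p_\theta)u$ and $\mathbb Eu=0$, we get
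$$\mathbb E[f'\,u^\top\mathcal I^{-1}u]-\mathbb E[u^\top\mathcal I^{-1}\nabla h]+\int f^\perp\operatorname{tr}(\mathcal I^{-1}\nabla^2p)=0 .$$
Because $H=\mathcal I$ and $\phi=-u$, the middle expectation equals $\nu$. ∎

### B.4 Deep flows and autoregressive models

*Proof of Theorem 4.*

**Step 1: $c<1$.** Under $p_{\theta_r}$, the variable $Y=\|z_{\theta_r}\|^2$ is $\chi^2_D$. A mode-seeking weight has the form $\pi(Y)$, where $\pi$ is bounded, nonincreasing and not a.s. constant. For an independent copy $Y'$,
$$2\operatorname{Cov}(\pi(Y),Y)=\mathbb E\big[(\pi(Y)-\pi(Y'))(Y-Y')\big]<0 .$$
Thus $0<c<1$. For a tokenwise sampler, apply this argument to each conditional and sum.

**Step 2: $\vartheta_r$ minimizes $\mathbb E_q\|T_\vartheta\|^2$.** Let $q$ be mode-seeking. Its density is a nonincreasing function of $\|T_{\vartheta_r}(x)\|$. For $t>0$, the sets
$$A=\{\|T_\vartheta\|^2\le t\},\qquad A_r=\{\|T_{\vartheta_r}\|^2\le t\}$$
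have the same finite volume. Every value of the density on $A_r\setminus A$ is at least every value on $A\setminus A_r$. Hence $q(A^c)\ge q(A_r^c)$. Integrating over $t$ proves the claim.

A tokenwise sampler preserves each conditional mean, by symmetry. Therefore
$$\mathbb E_q\|T_\vartheta\|^2=\mathbb E_q\|T_{\vartheta_r}\|^2+\sum_j\mathbb E_q\|\mu_{j,\vartheta}-\mu_{j,\vartheta_r}\|^2,$$
and the claim holds in this case too.

**Step 3: the gradients.** By Step 2, $\vartheta_r$ minimizes $\mathcal R_{\rm syn}(a,\cdot)$ for every $a$. Consequently,
$$\nabla\mathcal R_{\rm syn}(a_r+t,\vartheta_r)=\big(D(ce^{2t}-1),\,0\big). \tag{2}$$
For admissible $P$, this gives $Pr_s=(-P_{aa}D(1-c),0)$.

Stationarity in $a$ says that $\mathbb E_n\|z_{\theta_r}\|^2=D$. Hence
$$\partial_a\mathcal R(\theta_r)=\mathbb E\|z_{\theta_r}\|^2-D=2\Gamma .$$
The formula for $s$ follows.

**Step 4: the gain.** By (2), fine-tuning stays on the line $(a_r+t,\vartheta_r)$ and iterates $t\mapsto t+\alpha P_{aa}D(1-ce^{2t})$. Let $t_*=-\frac12\log c$. This map is nondecreasing on $[0,t_*]$, fixes $t_*$ and sends $0$ to a positive number. So $\theta_s=(a_r+t,\vartheta_r)$ with $0<t\le t_*$. It follows that
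$$\mathcal R(\theta_{\rm Neon})-\mathcal R(\theta_r)=\tfrac12(e^{-2wt}-1)(D+2\Gamma)+Dwt .$$
This is convex in $w$, with its minimum at $e^{2wt}=1+2\Gamma/D$. Substitution gives the stated gain. ∎

*Proof of Theorem 5.* The latent vectors $z_{\theta^*}(X_i)$ are i.i.d. standard Gaussian. Let $\mathbf Z_j\in\mathbb R^{n\times D_j}$ collect their $j$th blocks. Let $\mathbf G_j$ be the matrix whose rows are the training features $g_j$ at $\theta^*$.

The last layer is triangular, so $\mathbf G_j$ is a function of $\mathbf Z_{<j}$. Let $\Pi_j$ be the orthogonal projection onto the span of the first $r_j$ linearly independent columns of $\mathbf G_j$.

Changing $W_j$ alone replaces $\mathbf Z_j$ by $\mathbf Z_j+e^{a^*}\mathbf G_j(W_j-W_j^*)^\top$. It changes neither the features nor the other blocks. So there is a refit $\tilde\theta$ of $W$ with
$$\sum_i\|z_{\tilde\theta}(X_i)\|^2=V:=\sum_j\|(I-\Pi_j)\mathbf Z_j\|_F^2 .$$
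Given $\mathbf Z_{<j}$, the $j$th summand is $\chi^2_{(n-r_j)D_j}$. This law does not depend on $\mathbf Z_{<j}$, which determines all earlier summands. The summands are therefore independent, and $V\sim\chi^2_{nD-d_0}$.

We have $\mathcal R(\theta_r)\ge\mathcal R(\theta^*)$ and $\widehat{\mathcal R}(\theta_r)\le\widehat{\mathcal R}(\tilde\theta)$. Hence
$$\Gamma\ \ge\ \mathcal R(\theta^*)-\widehat{\mathcal R}(\tilde\theta)=\frac{nD-V}{2n}.$$

The cases $d_0=0$ and $d_0=nD$ are immediate. Otherwise put $A=nD-ud_0$ and $y=(1-u)d_0/A\in(0,1)$. Then $V$ has $A(1-y)$ degrees of freedom, and $\Gamma\le ud_0/(2n)$ implies $V\ge A$. Markov's inequality applied to $e^{yV/2}$ gives
$$\Pr(V\ge A)\le\exp\Big(-\frac A2\big[y+(1-y)\log(1-y)\big]\Big)\le e^{-Ay^2/4}\le\exp\Big(-\frac{(1-u)^2d_0^2}{4nD}\Big).$$
The middle inequality uses $y+(1-y)\log(1-y)=\sum_{i\ge2}y^i/(i(i-1))\ge y^2/2$.

Finally, take $u=0$. The event $\{\Gamma>0\}$ involves neither the sampler nor $P$, so Theorem 4 gives the simultaneous statement. ∎

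### B.5 Diffusion and flow matching

**The loss.** Evaluate the squared norm of the linear score plus twice its divergence at $x+\sqrt t\,z$, and average over $z\sim\mathcal N(0,I)$. Add the constant $D/(1+t)$ and integrate with likelihood weighting. In an eigenbasis of $\theta$, this gives
$$\frac12\int_0^\infty\Big[x^\top(\theta+t)^{-2}x+t\operatorname{tr}(\theta+t)^{-2}-2\operatorname{tr}(\theta+t)^{-1}+\frac D{1+t}\Big]dt=\ell_\theta(x)-\frac D2 .$$

We have $\phi_\theta(x)=\frac12\theta^{-1}(\theta-xx^\top)\theta^{-1}$ and $\mathcal I(\theta)[U,U]=\frac12\operatorname{tr}(\theta^{-1}U\theta^{-1}U)$. So the natural gradient is $v=\theta-Q$. When $Q=\theta c(\theta)$,
$$h_\theta(x)=\tfrac12\operatorname{tr}\big[(\theta-xx^\top)\psi(\theta)\big],\qquad s=\tfrac12\operatorname{tr}\big[(S-\Sigma)\psi(S)\big]. \tag{3}$$

**Lemma B.3 (Every schedule is monotone).** *For every schedule, $\psi$ is rational, has no pole in the open right half-plane, and satisfies $\psi>0$ and $\psi'<0$ on $(0,\infty)$.*

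*Proof.* The recursion shows that $c$ is rational, with poles only in $(-\infty,0]$.

Fix $\lambda>0$ and write $(\alpha_j\sqrt\lambda,\beta_j)=\varrho_j(\cos\gamma_j,\sin\gamma_j)$. Then $\pi/2=\gamma_0>\dots>\gamma_N=0$. Since $N\ge2$, each $\Delta_j:=\gamma_j-\gamma_{j+1}$ lies in $(0,\pi/2)$.

Step $j$ multiplies the eigendirection of $\lambda$ by $(\varrho_{j+1}/\varrho_j)\cos\Delta_j$. As $\varrho_0=1$ and $\varrho_N=\sqrt\lambda$,
$$c(\lambda)=\prod_j\cos^2\Delta_j\in(0,1).$$
So $\psi>0$. Next, $\lambda\,\partial_\lambda\gamma_j=-\frac14\sin2\gamma_j$, including at the endpoints. Therefore
$$\frac{\lambda c'}{c}=\sum_j\tan\Delta_j\,\sin\Delta_j\,\cos(\gamma_j+\gamma_{j+1}).$$
All angles lie in $[0,\pi/2]$, so $|\cos(\gamma_j+\gamma_{j+1})|\le\cos\Delta_j$. It follows that
$$|\lambda c'|\le c\sum_j\sin^2\Delta_j\le-c\log c<1-c .$$
Hence $\lambda^2\psi'=-\lambda c'-(1-c)<0$. ∎

**Lemma B.4 (Spectral law).** *Let $\psi$ be a fixed real rational function with no pole in the open right half-plane. Suppose that neither $\psi$ nor $\psi'$ vanishes on $(0,\infty)$. In the setting of Theorem 6, define $s$ by (3) and $\nu,\sigma$ by (1). Then $\nu$ has the sign of $-\psi'$, $|\nu|\asymp D^2$, $\sigma^2\asymp D$, and*
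$$\Pr(s<0)=\Phi(\nu/(\sigma\sqrt n))+o(1).$$

*Proof.* The claims about $\nu$ and $\sigma$ follow from the mean value theorem and compactness of $[1/B,B]$. Note that (3) arises from the field $v(\theta)=\theta^2\psi(\theta)$, which satisfies (A1). Put $E=S-\Sigma$ and $d=D(D+1)/2$.

**Moments.** Work in an eigenbasis of $\Sigma$, and let $z=\Sigma^{-1/2}X$. In $H$-orthonormal coordinates,
$$\xi_{ij}=-z_iz_j\ \ (i<j),\qquad \xi_{ii}=-(z_i^2-1)/\sqrt2 .$$
Thus $\operatorname{Cov}\xi=I$. Also $\|\xi\|^2\le\frac12(\|z\|^4+D)$, so $\mathbb E\|\xi\|^4=O(d^2)$.

The derivative of the matrix function $\psi$ at $\Sigma$ multiplies entry $(i,j)$ by $\psi[\lambda_i,\lambda_j]$. By (3),
$$\zeta_{ij}=-\lambda_i\lambda_j\,\psi[\lambda_i,\lambda_j]\,\xi_{ij}.$$
These multipliers are bounded, so $L=O(1)$. Their sum over $i\le j$ is the $\nu$ in (1).

Finally, $h_{\theta^*}=-\frac12\sum_i\lambda_i\psi(\lambda_i)(z_i^2-1)$. Its variance is the $\sigma^2$ in (1), and its fourth moment is at most $15\sigma^4$. Hence $\rho=O(1)$.

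By passing to subsequences, it suffices to treat two cases.

**Case 1: $n/D\to\infty$.** Here $\|E\|_{\rm op}=o_P(1)$. For $\theta\in[\Sigma,S]$ and symmetric $U$,
$$\nabla^2\widehat{\mathcal R}(\theta)[U,U]=\operatorname{tr}(\theta^{-1}U\theta^{-1}U\theta^{-1}S)-\tfrac12\operatorname{tr}(\theta^{-1}U\theta^{-1}U).$$
We have $|\operatorname{tr}(AUA'U)|\le\|A\|_{\rm op}\|A'\|_{\rm op}\|U\|_F^2$. So the display differs from $H[U,U]\asymp\|U\|_F^2$ by $O(\|E\|_{\rm op})\|U\|_F^2$.

Take a fixed contour in the right half-plane around $[1/(2B),2B]$, and let $R_t=(tI-\theta)^{-1}$. With probability tending to one, the spectrum of every such $\theta$ lies in this interval. Cauchy's formula then gives
$$(\mathbb E_n-\mathbb E)\nabla^2h_\theta[U,U]=-\frac1{2\pi i}\oint\psi(t)\operatorname{tr}(E\,R_tUR_tUR_t)\,dt=O(\|E\|_{\rm op})\|U\|_F^2 .$$
So (A3) holds with $\omega,\delta\to0$, and Corollary 2(2) applies.

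**Case 2: $n=O(D)$.** Let $(\hat\lambda_i,\hat e_i)$ and $(\lambda_j,e_j)$ be the eigenpairs of $S$ and $\Sigma$. Then
$$2s=\operatorname{tr}[E\psi(\Sigma)]+\sum_{i,j}\langle\hat e_i,e_j\rangle^2(\hat\lambda_i-\lambda_j)^2\,\psi[\hat\lambda_i,\lambda_j].$$
The first term is centered with variance $4\sigma^2/n$, so it is $O_P(1)$.

With probability tending to one, every $\hat\lambda_i$ lies in $(0,9B]$. On $(0,9B]\times[1/B,B]$, the divided difference has the sign of $\psi'$ and modulus at least some $\kappa>0$. This follows from compactness when $\hat\lambda\ge1/(2B)$, and from monotonicity of $\psi$ otherwise.

The double sum therefore has the sign of $\psi'$ and modulus at least $\kappa\|E\|_F^2\ge2\kappa B^{-2}\|\bar\xi\|^2$. Lemma B.1 with $\zeta=\xi$ gives $\|\bar\xi\|^2=(1+o_P(1))\,d/n$, and $d/n\to\infty$. So $s$ has the sign of $\psi'$ with probability tending to one. Since $|\nu|/(\sigma\sqrt n)\to\infty$, this agrees with the claimed formula. ∎

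*Proof of Theorem 6.* Part (a) follows from Lemmas B.3 and B.4.

For a mode-seeking sampler, $S^{-1/2}X$ is spherically symmetric under $q$. Step 1 in the proof of Theorem 4 then gives $Q=cS$, for a scalar $c\in(0,1)$ that may depend on $S$.

In (b), therefore,
$$s=\tfrac{1-c}2\operatorname{tr}[(S-\Sigma)S^{-1}]=-(1-c)\Gamma .$$
Apply Lemma B.4 with $\psi(\lambda)=1/\lambda$. This gives $\nu=D(D+1)/2$ and $\sigma^2=D/2$.

In (c), we have $r_d=\frac12(I-S)$, $r_s=\frac12(c-1)S$ and $H=\frac12\mathrm{Id}$. Hence
$$s=\tfrac{1-c}2\operatorname{tr}[(S-I)S].$$
Apply Lemma B.4 with $\psi(\lambda)=\lambda$. This gives $\nu=-D(D+1)/2$ and $\sigma^2=D/2$.

In both cases, replacing $D+1$ by $D$ changes the value of $\Phi$ by $O(1/D)$, uniformly in $n$. ∎

### B.6 Discrete models

*Proof of Theorem 7.* The tangent space is $\{u:\sum_iu_i=0\}$, with $d=k-1$ and $H[u,u]=\sum_iu_i^2/p_i$. The natural gradient is $\theta-q_\theta$. Multiplying it by $C_\theta=\sum_j\theta_jg(k\theta_j)$ gives
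$$h_\theta(i)=g(k\theta_i)-C_\theta ,$$
so (A1) holds.

**Moments.** The derivative of $\ell_\theta(X)$ at $p$ along $u$ is $-u_X/p_X$. Hence $\operatorname{Cov}\xi=I$ and $\|\xi\|^2=1/p_X-1\le Bk$.

Put $m_i=kp_ig'(kp_i)$, which lies between two positive constants. Then $\zeta=m_X\xi-\mathbb E[m_X\xi]$. So $L=O(1)$, and
$$\nu=\mathbb E\big[m_X\|\xi\|^2\big]=\sum_i(1-p_i)m_i\asymp k .$$
Since $p$ is non-uniform and $g$ is strictly increasing, $\sigma>0$. From $\sigma^2\ge p_ih_p(i)^2$, we get $\rho\le\max_i|h_p(i)|/\sigma\le\sqrt{Bk}=o(\sqrt n)$.

**Stability.** Let $\hat p$ be the empirical distribution. Chernoff's bound and a union bound give $\max_i|\hat p_i/p_i-1|=o_P(1)$. In particular, $\hat p$ is an interior stationary point with probability tending to one. Uniformly on the segment $[p,\hat p]$,
$$\nabla^2\widehat{\mathcal R}(\theta)[u,u]=\sum_i\frac{\hat p_iu_i^2}{\theta_i^2}=(1+o_P(1))\,H[u,u],$$
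$$(\mathbb E_n-\mathbb E)\nabla^2h_\theta[u,u]=\sum_i(\hat p_i-p_i)\,k^2g''(k\theta_i)\,u_i^2=o_P(1)\,H[u,u].$$
So (A3) holds with $\omega,\delta\to0$, and Corollary 2(2) completes the proof. ∎
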